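# Exactly Optimal Private Estimation with Linearly Many Outputs via Weighted Block Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication cost of attaining the exactly optimal privacy-utility trade-off when a distribution on $v$ symbols is estimated under $\epsilon$-local differential privacy (LDP). Park, Nam and Lee showed that block design schemes attain this trade-off, and that $v$ outputs suffice when a suitable symmetric design exists. For arbitrary $(v,\epsilon)$, the best previous bound was quadratic in $v$. We construct, for every $(v,\epsilon)$, an exactly optimal scheme with at most $e^{O(1+\epsilon)}v$ outputs and no shared randomness. At every fixed privacy level, the minimum cost of exact optimality is therefore $\log_2v+O(1)$ bits per client. We also show that the worst-case excess over $\log_2v$ is $\Theta(1+\epsilon)$ bits. The schemes come from a new existence theorem: for all $k\le v/2$, there is a block design with $v$ points, block size $k$, and at most $(v/k)^{O(1)}v$ distinct blocks.

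## I. Introduction

Local differential privacy allows a server to learn about a population while each client reveals only a randomized version of its data [2]. The randomization costs accuracy, and for discrete distribution estimation this cost is known exactly. Ye and Barg [4] proved that subset selection (SS) [3], [5] attains the optimal asymptotic risk, including the leading constant.

SS is expensive to communicate. For fixed $\epsilon$, a report takes $\Theta(v)$ bits, whereas the data itself takes $\log_2v$ bits. Hadamard response [6] and projective geometry response [7] have short reports, but are not exactly optimal in general.

Park, Nam and Lee [1] placed these schemes in a common framework. Their main theorem states that every block design with the optimal block size gives an exactly optimal scheme. A symmetric design gives $v$ outputs, the minimum possible. Symmetric designs exist only for special parameters, so the theorem leaves open how much communication exact optimality requires in general. Pan [9] recently showed that $\binom v2+1$ outputs always suffice, which is about $2\log_2v$ bits.

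In this paper, we determine the order of the required number of outputs. For each fixed $\epsilon$ it is $\Theta(v)$, with no arithmetic condition on $v$ or $\epsilon$. Our schemes have the same $\ell_u^u$ risk as the optimal SS for every distribution and every number of clients.

Section II states the problem and reviews related works. Section III presents the results and outlines the construction. Section IV discusses consequences and limitations, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. System model

We use the model of [1]. Each of $n$ clients holds an independent sample $X_i$ from an unknown distribution $P$ on $\mathcal X=\{1,\dots,v\}$, where $v\ge2$. It sends $Y_i\sim Q(\cdot|X_i)$ to the server. All clients use the same **mechanism** $Q$, and there is no shared randomness. The mechanism satisfies **$\epsilon$-LDP** if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. Its **communication cost** $b$ is its number of outputs.

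A **scheme** is a mechanism together with an estimator $\hat P_n$. For $1\le u\le2$, its asymptotic worst-case risk is

$$R_{v,u}(Q,\hat P_n)=\lim_{n\to\infty}n^{u/2}\sup_P\ \mathbb E\sum_x|\hat P_{n,x}-P_x|^u .$$

Let $M_{v,u,\epsilon}$ be the optimal value over all $\epsilon$-LDP schemes. A scheme attaining it is **exactly optimal** for the $\ell_u^u$ loss. We write $b^*(v,\epsilon)$ for the least communication cost of a scheme that is exactly optimal for the $\ell_2^2$ loss.

### B. Related works

SS with parameter $k$ outputs a $k$-subset $y\subset\mathcal X$ with probability proportional to $e^{\epsilon\mathbf 1(x\in y)}$. Its unbiased estimator of $P_x$ is an affine function of $N_x=\sum_i\mathbf 1(x\in Y_i)$. Define

$$K^*_{v,\epsilon}=\operatorname*{arg\,min}_{1\le k\le v-1}\frac{(ke^\epsilon+v-k)^2}{k(v-k)}.$$

**Theorem II.1** ([3], [4]). *Each $k\in K^*_{v,\epsilon}$ is the floor or the ceiling of $v/(e^\epsilon+1)$. For such $k$, SS is exactly optimal for all $1\le u\le2$, and*

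$$M_{v,2,\epsilon}=\frac{(v-1)^2(ke^\epsilon+v-k)^2}{k(v-k)(e^\epsilon-1)^2v}.$$

**Theorem II.2** ([1]).

1. *A block design scheme with block size $k\in K^*_{v,\epsilon}$, in particular SS, is exactly optimal for all $1\le u\le2$. For each $n$, it minimizes the worst-case $\ell_2^2$ risk among unbiased $\epsilon$-LDP schemes.*
2. *We have $k\in K^*_{v,\epsilon}$ if and only if*
$$\frac{(v-k)(v-k-1)}{k(k+1)}\le e^{2\epsilon}\le\frac{(v-k+1)(v-k)}{(k-1)k},$$
*where the right side is $\infty$ for $k=1$.*
3. *An unbiased or consistent scheme has $b\ge v$ (see also [8]).*

Chai and Nayak [13] and Gentle [12] studied necessary conditions for optimality, the latter in terms of block designs. Paterson and Stinson [15] give an introduction to design-based protocols. Nam, Park and Lee [14] reduced the cost of exact optimality by using shared randomness, which our model excludes.

Pan's bound [9] is obtained by weighting the subsets used in SS. Such weightings are classical in survey sampling, where Wynn [10] bounded their support by convexity, and in the study of designs with repeated blocks [11]. The table compares the costs of exactly optimal schemes.

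| Scheme | Parameters covered | Outputs |
|---|---|---|
| SS [3], [4] | all $(v,\epsilon)$ | $\binom vk$ |
| Symmetric designs [1] | special $(v,\epsilon)$ | $v$ |
| Designs from the Hadamard conjecture [1] | $\epsilon=O(1/v)$, conditional | $\le2v$ |
| Weighted SS [9] | all $(v,\epsilon)$ | $\le\binom v2+1$ |
| This paper | all $(v,\epsilon)$ | $\le e^{O(1+\epsilon)}v$ |

## III. Main Results

### A. Preliminary: Weighted block designs

We identify a set with its indicator vector. The **size** of a random object is the number of values it takes. For a finite set $J$, let $\Pi_J$ be the orthogonal projection onto the zero-sum vectors supported on $J$. A uniformly random $k$-subset of a $v$-set $V$ has covariance $\kappa(v,k)\Pi_V$, where

$$\kappa(v,k)=\frac{k(v-k)}{v(v-1)}.$$

**Definition 1.** Let $V_1,\dots,V_g$ be disjoint sets, called **strata**. A **weighted design** with counts $k_1,\dots,k_g$ is a random subset $B$ of their union such that

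- $|B\cap V_i|=k_i$ always, and
- $\mathbb E[BB^\top]$ is the same as for independent uniformly random $k_i$-subsets of the $V_i$.

With a single stratum, we call $B$ a weighted $(v,k)$-design.

Since $\mathbb EB$ is the diagonal of $\mathbb E[BB^\top]$, different strata of a weighted design are uncorrelated. We will use two standard facts about finitely supported random objects.

- **(F1)** By Carathéodory's theorem, a distribution can be replaced by one on at most $d+1$ of its values while preserving $d$ given expectations. Thus a weighted design on $N\ge2$ points in total can be chosen of size at most $N^2$. Also, $g$ variables of size at most $r$ have a pairwise independent coupling of size at most $g^2r^2$.
- **(F2)** Variables of sizes $r_1,\dots,r_g$ have a coupling of size at most $\sum r_i$. To obtain it, generate all of them from one uniform point of $[0,1]$.

**Definition 2.** Partition the points into **cells**. For a random set $B$, let $c_J=|B\cap J|$ be the count of cell $J$. Let $\bar B$ equal $c_J/|J|$ on $J$, and put $B^\circ=B-\bar B$. We call $B$ **flat** if, for some scalars $\lambda_J$,

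$$\mathbb EB^\circ=0,\qquad \mathbb E[B^\circ\bar B^\top]=0,\qquad \mathbb E[B^\circ B^{\circ\top}]=\sum_J\lambda_J\Pi_J .$$

The **energy** of cell $J$ is $\mathbb E[c_J(|J|-c_J)]/|J|$.

Mixtures of flat sets are flat. Taking traces shows that the energy of a cell of a flat set is $\lambda_J(|J|-1)$.

**Lemma III.1.** *Suppose that each cell lies in one stratum, $B$ is flat, and $|B\cap V_i|=k_i$ always. If the cell counts have the same first and second moments as under independent uniform sampling in the strata, then $B$ is a weighted design.*

*Proof.* For a flat set, these moments determine $\mathbb E[\bar B\bar B^\top]$ and the energies, and hence $\mathbb E[BB^\top]$. Uniform sampling is flat. ∎

### B. Weighted design schemes with low communication costs

**Definition 3.** Given a weighted $(v,k)$-design $B$ on $\mathcal X$, the **weighted design scheme** uses the mechanism

$$Q(y|x)=\frac{v\Pr[B=y]}{ke^\epsilon+v-k}\,e^{\epsilon\mathbf 1(x\in y)}$$

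and the estimator of SS with parameter $k$.

Since $\Pr[x\in B]=k/v$, this is a conditional distribution, and it satisfies $\epsilon$-LDP. The next observation is the marginal equivalence argument of [1].

**Proposition III.2.** *A weighted design scheme is unbiased, and has the same $\ell_u^u$ risk as SS with parameter $k$ for all $P$, $n$ and $u$.*

*Proof.* We have

$$\Pr[x\in Y_i\mid X_i=x']=\frac{v\big(\Pr[x\in B]+(e^\epsilon-1)\Pr[x,x'\in B]\big)}{ke^\epsilon+v-k},$$

which is the same as for SS. So each $N_x$ has the same binomial distribution under both schemes. ∎

Our main combinatorial result is proved in Appendix C.

**Theorem III.3.** *There is an absolute constant $A$ such that, for all integers $1\le k\le v/2$, there is a weighted $(v,k)$-design of size at most $(v/k)^Av$.*

**Remark 1.** On a fixed support, the admissible weights form a rational polytope, so they can be chosen rational. Clearing denominators gives an ordinary block design with repeated blocks. Our schemes are then block design schemes in the sense of [1], with all copies of a block merged into one output.

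**Theorem III.4.** *For every $v\ge2$ and $\epsilon>0$, there is an unbiased $\epsilon$-LDP scheme with at most $(2e^\epsilon+2)^Av$ outputs that is exactly optimal for all $1\le u\le2$. For every $n$, it minimizes the worst-case $\ell_2^2$ risk among unbiased $\epsilon$-LDP schemes. Moreover, $b^*(v,\epsilon)\ge v$, and*

$$\max\{3/2,\ e^\epsilon\}\ \le\ \sup_{v\ge2}\frac{b^*(v,\epsilon)}{v}\ \le\ (2e^\epsilon+2)^A .$$

*Proof.* Let $k\in K^*_{v,\epsilon}$. Theorem II.2 gives $k\le v/2$. Theorem II.1 gives $k\ge\max\{1,\lfloor v/(e^\epsilon+1)\rfloor\}\ge v/(2e^\epsilon+2)$. The existence claims follow from Theorem III.3, Proposition III.2 and the optimality of SS. An exactly optimal scheme is consistent, so $b^*\ge v$.

For the remaining lower bound, take $v=\lceil2e^\epsilon\rceil+1\ge4$. Then

$$\frac{(v-2)(v-3)}6<e^{2\epsilon}<\frac{(v-1)(v-2)}2,$$

so $K^*_{v,\epsilon}=\{2\}$. We use a Fisher information argument of the kind found in [4], [12], [13].

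Let $Q$ be the mechanism of an exactly optimal scheme, with unused outputs removed. Put $w_y=\frac1v\sum_xQ(y|x)$ and $f_y=Q(y|\cdot)/w_y-\mathbf 1$. The Fisher information at the uniform distribution is $\mathcal I=\sum_yw_yf_yf_y^\top$, acting on zero-sum vectors. It is invertible there, since otherwise two distributions would give the same output law. The local asymptotic minimax theorem [20, Theorem 8.11] gives

$$M_{v,2,\epsilon}\ge\operatorname{tr}\mathcal I^{-1}\ge\frac{(v-1)^2}{\sum_yw_y\|f_y\|^2}.\tag{1}$$

Each $f_y+\mathbf 1$ lies in the polytope $\{h:\sum_xh_x=v,\ h_x\le e^\epsilon h_{x'}\ \forall x,x'\}$. Its vertices are proportional to $(e^{\epsilon\mathbf 1(x\in S)})_x$ for nonempty proper subsets $S$. At a vertex with $|S|=j$,

$$\|f\|^2=\frac{v(e^\epsilon-1)^2j(v-j)}{(je^\epsilon+v-j)^2}.$$

Hence the right side of (1) is at least $M_{v,2,\epsilon}$, and equality holds throughout. By strict convexity, each output corresponds to a vertex with $|S|=2$. Also, $\mathcal I$ is a multiple of $\Pi_{\mathcal X}$. Together with $\sum_yw_yf_y=0$, this shows that all pairs $S$ have the same total weight. Therefore $b\ge\binom v2\ge\max\{3/2,e^\epsilon\}v$. ∎

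### C. Construction of the designs

We first treat point sets whose size is a power of two. The induction requires several strata at once.

**Proposition III.5.** *There are absolute constants $C_0,A_1$ with the following property. Let $g\ge2$, and consider at most $g$ strata, each with $N$ points, where $N$ is a power of two. Suppose that the counts lie in $[N/g,\,N-N/g]$ and differ pairwise by at most $g$. Then there is a weighted design of size at most $C_0g^{A_1}N$.*

The proof is in Appendix B. Its starting point is the union of the lines through a random point of $\mathbb F_q^2$ whose slopes lie in a set $S$. These are the partial spread sets of Dillon [16]. There are only $q^2$ of them for each $S$, but their covariance favors some slopes over others.

With a few choices of $S$ we equalize all but a fraction $\eta$ of the slopes. The remaining slopes are handled by unions of parallel lines, chosen according to a design on $q$ points. The cost of that smaller design enters with the factor $\eta$, which keeps constants from accumulating along the recursion. Further corrections make the block size and the moments exact.

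Appendix C passes to an arbitrary number of points. This step is used only once, so it can afford a constant-factor loss.

## IV. Discussions

### A. The high privacy regime

Assuming the Hadamard conjecture, [1] obtains exactly optimal schemes with $b\le2v$ when $\epsilon$ is below a threshold of order $1/v$. Theorem III.4 gives $b=O(v)$ unconditionally and uniformly for $0<\epsilon\le1$. It does not recover the constant $2$.

### B. Dependence on the privacy level

The constant $A$ produced by the proof is large, and we make no claim about practical parameter ranges or running time. Theorem III.4 shows that a factor exponential in $\epsilon$ is necessary when $v$ is of order $e^\epsilon$. We do not know whether $b^*(v,\epsilon)/v$ is bounded by an absolute constant when $v$ is much larger, for example when $v\ge e^{2\epsilon}$.

## V. Conclusion

We constructed block designs whose number of distinct blocks is linear in the number of points whenever the block density is bounded away from $0$ and $1$. They give exactly optimal LDP schemes with $\log_2v+O(1+\epsilon)$ bits per client for every $(v,\epsilon)$. The order of the additive term is optimal in the worst case over $v$.

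## References

[1] H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Exactly optimal and communication-efficient private estimation via block designs," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, 2024. arXiv:2305.01261.

[2] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," *FOCS*, 2013.

[3] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] M. Ye and A. Barg, "Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$," *Electron. J. Statist.*, vol. 13, 2019.

[5] S. Wang et al., "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

[6] J. Acharya, Z. Sun, and H. Zhang, "Hadamard response: Estimating distributions privately, efficiently, and with little communication," *AISTATS*, 2019.

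[7] V. Feldman, J. Nelson, H. Nguyen, and K. Talwar, "Private frequency estimation via projective geometry," *ICML*, 2022.

[8] J. Acharya and Z. Sun, "Communication complexity in locally private distribution estimation and heavy hitters," *ICML*, 2019.

[9] M. Pan, "Strict optimality of frequency and distribution estimation under local differential privacy," arXiv:2603.11523, 2026.

[10] H. P. Wynn, "Convex sets of finite population plans," *Ann. Statist.*, vol. 5, 1977.

[11] W. Foody and A. Hedayat, "On theory and applications of BIB designs with repeated blocks," *Ann. Statist.*, vol. 5, 1977.

[12] A. Gentle, "Necessity of block designs for optimal locally private distribution estimation," *ITW*, 2025. arXiv:2508.05110.

[13] J. Chai and T. K. Nayak, "Minimax randomized response methods for protecting respondent's privacy," *Commun. Statist. Theory Methods*, vol. 52, 2023.

[14] S.-H. Nam, H.-Y. Park, and S.-H. Lee, "Achieving the exactly optimal privacy-utility trade-off with low communication cost via shared randomness," arXiv:2307.03962, 2023.

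[15] M. B. Paterson and D. R. Stinson, "An introduction to local differential privacy protocols using block designs," arXiv:2602.02744, 2026.

[16] J. F. Dillon, *Elementary Hadamard Difference Sets*, Ph.D. thesis, University of Maryland, 1974.

[17] C. J. Colbourn and J. H. Dinitz, Eds., *Handbook of Combinatorial Designs*, 2nd ed., CRC Press, 2006.

[18] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.*, vol. 31, 1979.

[19] B. Doerr, T. Friedrich, C. Klein, and R. Osbild, "Unbiased matrix rounding," *SWAT*, 2006.

[20] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

## Appendix A. Three lemmas

Throughout the appendices, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. For matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm. For $g\ge2$, we write $\operatorname{poly}(g)$ for a quantity at most $g^C$. We say that $q$ is **large** if $q\ge g^C$ for a suitable $C$.

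### 1) Adjusting second moments

The first lemma changes correlations while keeping counts fixed. It uses the sine transformation of Gaussian correlations, as in [18].

**Lemma A.1.** *Divide $d$ coordinates into classes of at least $m$ coordinates each. Let $\mathcal S$ be the space of symmetric matrices with zero diagonal that annihilate the indicator of every class.*

*Draw a finitely supported $t\in[0,1]^d$ in two stages. First choose, in each class, at most one frozen coordinate, its value, and a number of ones. Then place these ones uniformly among the unfrozen coordinates, independently across classes, and set the rest to zero. Suppose that*

- *the unfrozen zeros and the unfrozen ones each form a fraction at least $\beta$ of every class;*
- *each coordinate is frozen with probability at most $1/10$;*
- *$\sqrt d/m\le c\beta^2$.*

*For every $\Delta\in\mathcal S$ with $\|\Delta\|\le\beta^2/16$, there is a random vector $t'$, supported in the support of $t$ and with the same one-dimensional marginals, such that $\mathbb E[t't'^\top]=\mathbb E[tt^\top]+\Delta$.*

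*Proof.* The second stage can be carried out as follows. In each class $\mathcal C$, choose $\lfloor\beta|\mathcal C|\rfloor$ uniformly random disjoint pairs of unfrozen coordinates. Put exactly one 1 in each pair, and place the remaining ones uniformly outside the pairs. Then $t=t_0+\frac12\sum_\alpha\sigma_\alpha u_\alpha$, where $u_\alpha$ is the difference of the two unit vectors of pair $\alpha$, and the $\sigma_\alpha$ are independent uniform signs.

For $S\in\mathcal S$, put $T_{\alpha\alpha'}=u_\alpha^\top Su_{\alpha'}$ for $\alpha\ne\alpha'$, and $T_{\alpha\alpha}=0$. Then $\|T\|\le4\|S\|$. Suppose that $\|S\|\le1/8$. The operator norm is submultiplicative for entrywise products, so the entrywise sine of $\pi T/2$ has norm at most $\sinh(\pi/4)<1$. Adding the identity gives a covariance matrix. By the arcsine formula, the signs of a centered Gaussian vector with this covariance have correlations $T_{\alpha\alpha'}$. Using them as the $\sigma_\alpha$ preserves the marginals and adds

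$$\Lambda(S)=\tfrac14\,\mathbb E\sum_{\alpha\ne\alpha'}T_{\alpha\alpha'}u_\alpha u_{\alpha'}^\top$$

to the second moment. This formula defines a linear map $\Lambda:\mathcal S\to\mathcal S$.

Condition on the first stage. Two distinct unfrozen coordinates $x,y$ lie in two different pairs with probability $4\beta^2+O(1/m)$. In that event, the $(x,y)$ entry of the sum is $S_{xy}-S_{x'y}-S_{xy'}+S_{x'y'}$, where $x',y'$ are their partners. The partners are uniform over distinct unfrozen coordinates of the respective classes, other than $x,y$. Since each row of $S$ sums to zero on each class, the $(x,y)$ entry of the conditional version of $\Lambda(S)$ is

$$\beta^2S_{xy}+O\!\left(\frac{|S_{xy}|+|S_{f(x)y}|+|S_{xf(y)}|}{m}+\frac{\|S\|}{m^2}\right).$$

Here $f(x)$ is the frozen coordinate in the class of $x$, and the term is omitted if there is none. The errors form a matrix of Frobenius norm $O(\sqrt d/m)\|S\|$.

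Let $F$ be the diagonal projection onto the frozen coordinates. We have shown that

$$\Lambda(S)=\beta^2\,\mathbb E[(I-F)S(I-F)]+O(\sqrt d/m)\|S\| .$$

Since $\mathbb EF\preceq I/10$, the expectation differs from $S$ by at most $0.3\|S\|$. Thus $\|\beta^{-2}\Lambda(S)-S\|\le\|S\|/2$. So $\Lambda$ is invertible, and $S=\Lambda^{-1}(\Delta)$ has norm at most $1/8$. ∎

### 2) Flat sets from affine planes

A **plane** is a copy of $\mathbb F_q^2$. Its cells are the **columns** $\{J\}\times\mathbb F_q$, and $J$ is the index of the column.

**Lemma A.2.** *Let $p\in[1/g,1-1/g]$. Let $q$ and $1/\eta\ge2$ be powers of two with $q\ge g^C/\eta^2$. There is $\tau\in(0,1/2]$, depending only on $g,p,q,\eta$, with the following property.*

*Take at most $8g$ planes, and specify the following data.*

- *Each column has a label $(a,a',\gamma)$, where $a,a'$ are integers within $10$ of $pq$, $\gamma\in\{-1,0,1\}$, and $a-\gamma\ne q/2$.*
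- *For each $H\in\mathbb F_q$, the columns with index $H$ have a random vector of **center counts**, of size at most $r$. A column's center count is $1$ if $\gamma=1$, is $q-1$ if $\gamma=-1$, and lies in $\{0,q/2,q\}$ if $\gamma=0$.*
- *There is a weighted design $X$ of size $T$ with one stratum $\mathbb F_q$, of count $a'$, for each pair consisting of a plane and a label occurring in it.*

*Then there is a flat set of size at most $\operatorname{poly}(g)(rq^2/\eta+\eta qT)$ whose counts are distributed as follows. With probability $\tau$ (**parallel mode**), every column has count $a'$. Otherwise (**pencil mode**), $H$ is uniform, the columns with index $H$ have their center counts, and every other column has count $a$.*

*Proof.* Index the $O(g)$ pairs of a plane and a label by $i$. We construct a subset $B_i$ of a separate plane for each $i$, and keep only the columns belonging to that pair. Put $\rho_i=(a_i-\gamma_i)/q$, $e_i=\kappa(q,a_i')$ and $\delta=c/g^2$. Define $\tau$ and $\delta_i$ by

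$$\frac{\tau}{1-\tau}=\eta\delta\,\frac{|1-2p|+1/q}{p(1-p)},\qquad \delta_i=\frac{\tau e_i}{(1-\tau)\eta(1-2\rho_i)}.$$

Since $|1-2\rho_i|\ge2/q$ and $|\rho_i-p|\le11/q$, we have $|\delta_i|\asymp\delta$.

*Slope sets.* Fix $Z\subset\mathbb F_q$ with $|Z|=\eta q$, and let $\pi_i^*=a_i/q+\eta\delta_i$. We construct jointly distributed $a_i$-subsets $S_i\subset\mathbb F_q$, with marginals $\pi_i(z)=\Pr[z\in S_i]$, such that

$$\pi_i(z)=\pi_i^*\quad(z\notin Z),\qquad|\pi_i^*-\delta_i-\pi_i(z)|\le|\delta_i|\quad(z\in Z),\tag{2}$$

$$\mathbb E[(S_i(z)-\rho_i)(S_j(z)-\rho_j)]=0\quad(i\ne j,\ z\in\mathbb F_q).\tag{3}$$

Partition $Z$ and its complement into fibers of $f$ elements, where $f\asymp1/(\eta\delta)$ is a power of two with $1/f\le\eta\min_i|\delta_i|$. For each $i$, round $f\pi_i^*$ randomly to a neighboring integer, preserving its mean. Give $S_i$ this count in every fiber outside $Z$. Spread the rest of its $a_i$ elements as evenly as possible over the fibers in $Z$, placing larger counts first in a fixed order. Every fiber density is then $\rho_i+O(\delta)$ and lies in $[1/(2g),1-1/(2g)]$. Uniformly random subsets with these counts satisfy (2).

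Condition on the counts, and consider a fiber with densities $t_i$. For (3), it suffices that $S_i(z)$ and $S_j(z)$ have covariance $-(t_i-\rho_i)(t_j-\rho_j)=O(\delta^2)$. Consider the permutation-invariant couplings of two subsets with largest and with smallest intersection. Their covariances are at least $1/(4g^2)$ and at most $-1/(4g^2)$, respectively. For each pair $i,j$, use the appropriate coupling with a suitable probability $O(g^2\delta^2)$, keeping all other subsets independent. These probabilities sum to $O(g^4\delta^2)\le1$. With the remaining probability, take all subsets independent. This gives (3).

The fibers fall into $O(g)$ kinds, with identical counts within each kind. Use the same subsets in fibers of the same kind. Then (2) and (3) involve $O(g^3f)$ distinct expectations. By (F1), we may assume that $(S_i)_i$ has size $\operatorname{poly}(g)/\eta$.

By (2) and $\sum_z\pi_i(z)=a_i$, the function

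$$\nu_i(z)=\frac{\pi_i^*-\pi_i(z)}{\eta q\delta_i}$$

is a probability distribution on $Z$.

*Pencil mode.* Choose a uniform point $(H,U)$, common to all planes and independent of the $S_i$. On column $J\ne H$, let $B_i=\{U+z(J-H):z\in S_i\}$. On column $H$, take $\{U\}$ if $\gamma_i=1$ and its complement if $\gamma_i=-1$. If $\gamma_i=0$, leave it empty for now.

Let $\psi_z$ be the indicator of the line of slope $z$ through $(H,U)$, minus $1/q$. Checking column $H$ and the other columns separately gives

$$B_i^\circ=\sum_z(S_i(z)-\rho_i)\psi_z .$$

Define $W_z(x,x')=\mathbf 1(x,x'\text{ lie on a line of slope }z)-1/q$. Lines of different slopes through a uniform point are independent. Hence $\mathbb E[\psi_z\psi_{z'}^\top]$ equals $W_z/q$ for $z=z'$ and vanishes otherwise. By (3), different $B_i^\circ$ are uncorrelated in this mode.

*Parallel mode.* Draw $z_i\sim\nu_i$, independently of $X$, and put $B_i=\{(J,y):y-z_iJ\in X_i\}$. Given the slopes, different $B_i$ are uncorrelated and $B_i$ has covariance $e_iW_{z_i}$. By (F2), the slopes can be coupled with size $O(g\eta q)$.

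*Flatness.* In the mixture of the two modes, the coefficient of $W_z$ in $\mathbb E[B_i^\circ B_i^{\circ\top}]$ is

$$\frac{1-\tau}{q}\big(\rho_i^2+(1-2\rho_i)\pi_i(z)\big)+\tau e_i\nu_i(z)=\frac{1-\tau}{q}\big(\rho_i^2+(1-2\rho_i)\pi_i^*\big),$$

which does not depend on $z$. Two points in different columns determine exactly one slope, so

$$\sum_zW_z=q\sum_{\text{columns }J}\Pi_J.\tag{4}$$

Also, $B_i^\circ$ has mean zero given the mode and $H$. Thus the set is flat.

It remains to fill the center columns with $\gamma=0$. Given $H$, draw the center counts independently of $U$ and the $S_i$. Filling a column completely does not change $B^\circ$. For count $q/2$, use $\{y:\operatorname{Tr}(\alpha y)=\sigma\}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The bits $\sigma$ of the different planes are uniform, pairwise independent, and independent of everything else. The common multiplier $\alpha$ is uniform on $\mathbb F_q^\times$ and is coupled only with $U$, by (F2).

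The bits remove all cross terms, and averaging over $\alpha$ adds a multiple of $\Pi_J$ on each column. So flatness is preserved. The pencil mode has size $\operatorname{poly}(g)rq^2/\eta$, and the parallel mode has size $O(g\eta qT)$. ∎

### 3) Short sequences of subsets

The next proof rounds a matrix one binary digit at a time along cycles and paths, as in [19], while also controlling its norm.

**Lemma A.3.** *Let $m\le q$ and $q/2\le q_0\le q$ be integers, and let $\theta=j/m\in[1/4,3/4]$. There is a step function $\Phi$ from $[0,q_0+8)$ to the $j$-subsets of an $m$-set with the following properties. It is constant on $[i,i+1)$ for each integer $0\le i<q_0$, and has at most $m$ further steps. At a uniformly random time, $\mathbb E\Phi=\theta\mathbf 1$ and $\|\operatorname{Cov}\Phi\|=O(1)$.*

*Proof.* Choose $h$ with $2^h\ge q$. Start with an $m\times q_0$ matrix with column sums $j$ whose entries are multiples of $2^{-h}$, obtained by rounding $\theta$ up or down.

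For $i=h,\dots,1$, consider the bipartite graph of entries that are odd multiples of $2^{-i}$. Its column vertices have even degree. Remove edge-disjoint 4-cycles until none remains. Decompose the rest into cycles and paths, where the paths have distinct endpoints of odd degree. Add $\pm2^{-i}$ alternately along all the cycles and paths. The entries become multiples of $2^{1-i}$ in $[0,1]$. Column sums are preserved, and each row sum changes by at most $2^{-i}$.

In the part without 4-cycles, two rows share at most one column, so its sign matrix has norm at most $\sqrt{2q}$. Choose the signs of the 4-cycles independently at random. For unit vectors $x,y$, they contribute terms $\pm(x_a-x_{a'})(y_b-y_{b'})$ to the bilinear form, and the squares of these terms sum to at most $4$. Hoeffding's inequality and a union bound over $1/4$-nets of the two spheres give a choice with norm $O(\sqrt q)$.

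The final zero-one matrix is therefore within $O(\sqrt q)$ of the constant matrix $\theta$. Its row sums are $q_0\theta+r_l$, with $|r_l|\le2$ and $\sum_lr_l=0$. Use its columns on the first $q_0$ unit intervals. The vector $(\theta-r_l/8)_l$ lies in $[0,1]^m$ and has sum $j$, so it is a convex combination of at most $m$ indicators of $j$-subsets. Use that combination on the last eight units of time. The mean is then $\theta\mathbf 1$, and the covariance has norm $O((q+8m)/q_0)=O(1)$. ∎

## Appendix B. Proof of Proposition III.5

We use induction on $N$, simultaneously for all $g$. The case $N=2$ follows from (F1). Otherwise write $N=Lq^2$, with $L\in\{4,8\}$ and $q$ a power of two. Divide each stratum into $m=Lq$ columns of $q$ points, indexed by the cycle $\mathbb Z_m$. These columns are the cells.

Choose powers of two $D\asymp g^5$ and then $K\asymp g^4D$, with sufficiently large constants. Until Step 5, assume that $q\ge g^C/\eta^2$, where $\eta$ is chosen in that step. When discussing one stratum, we write $k$ for its count, $p=k/N$, and $d_J=c_J-pq$. We write $\Pi_i$ for the projection onto zero-sum vectors indexed by the columns of stratum $i$, and $p_i=k_i/N$.

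**Step 1: The main part.** A **layout** of a stratum consists of the following independent choices:

- levels $x_0\sim\operatorname{Bernoulli}(p)$ and $x_1,\dots,x_{L-1}\sim\frac12\operatorname{Binomial}(2,p)$;
- a uniform $\xi\in\{0,1/K,\dots,(K-1)/K\}$;
- a uniform affine permutation of $\mathbb F_D$;
- a uniform rotation in $\{0,1\}$.

Given the levels, write

$$k-(q-1)x_0-q\sum_{l\ge1}x_l=(q-1)\sum_{l=0}^{L-1}a_l+j,\qquad0\le j<q-1,$$

with integers $a_l$ such that $|a_l-pq|\le7$, $a_0+x_0\ne q/2$, and $a_l\ne q/2$ for $l\ge1$. To find them, first split the quotient as evenly as possible, which gives $|a_l-pq|\le3$. Then add an integer in $[-4,4]$ to half of the $a_l$ and subtract it from the others. Each of the $L\le8$ conditions excludes at most one choice.

For $0\le H<q$, let

$$\phi_H=\lfloor(H+1)j/q+\xi\rfloor-\lfloor Hj/q+\xi\rfloor\in\{0,1\},$$

so that $\sum_H\phi_H=j$. Identify $\{0,\dots,q-1\}$ with $\mathbb F_q$, and regard position $J=LH+l$ as column $H$ of plane $l$. Assign the following data.

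| | $a$ | $\gamma$ | center count |
|---|---|---|---|
| $l=0$ | $a_0+\phi_H$ | $\phi_H-x_0$ | $(q-1)x_0+\phi_H$ |
| $l\ge1$ | $a_l$ | $0$ | $qx_l$ |

In both cases, put $a'=\lfloor(J+1)pq+\xi\rfloor-\lfloor Jpq+\xi\rfloor$. The total count is exactly $k$ in both modes, for every center index.

Next divide the positions into windows of $D$ consecutive positions. Apply the same affine permutation in every window, and then apply the rotation. This determines the actual column occupied by each position.

By (F1), the layouts of the strata have a pairwise independent coupling of size $\operatorname{poly}(g)$. For each of its values, apply Lemma A.2 to all planes together, with density $p_1$. The hypotheses hold because $|p_iq-p_1q|\le1$. The design $X$ will come from the induction hypothesis. The resulting mixture is flat, and we call it the **main part**. Note that $\tau$ does not depend on the layouts.

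Put $\omega=1-(1-\tau)(L+1)/(2L)\in[3/8,1]$. We claim that the main part satisfies

$$\sum_{J\in\mathcal A}\mathbb Ed_J=O(1/K)\quad\text{for every arc }\mathcal A\subset\mathbb Z_m,\tag{5}$$

$$\mathbb E[c_J(q-c_J)]/q=p(1-p)(q-1+\omega)+O(1/K),\tag{6}$$

$$\mathbb E[dd^\top]=(1-\omega)q\sum_ip_i(1-p_i)\Pi_i+O\big(q\sqrt{g/D}\big).\tag{7}$$

To prove (5), condition on the levels and the mode, and work before the permutation. In pencil mode, the expected count at $LH+l$ is a number depending only on $l$, plus $\mathbb E\phi_H$ when $l=0$. We also have $|\mathbb E\lfloor y+\xi\rfloor-y|<1/K$ for all real $y$. In either mode, the expected total of the first $h$ windows is therefore within $1/K$ of a linear function of $h$. The error is zero when all windows are included, so that function is $hDpq$. The permutation makes the mean constant on each window, and rotation preserves bounds on arcs. This proves (5).

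Now write $d=d'+qy$. Here $y_J=x_l-p$ if the mode is pencil and $J$ is the center column of plane $l$, and $y_J=0$ otherwise. The entries of $d'$ are $O(1)$. The variables $x_l-p$ are centered and independent, and the layouts are pairwise independent. Hence $\mathbb E[yy^\top]$ is diagonal, with entries

$$\frac{1-\tau}{qL}\sum_l\operatorname{Var}x_l=\frac{(1-\omega)p(1-p)}{q}.$$

Equation (6) follows from (5) and the identity $c_J(q-c_J)/q=p(1-p)q+(1-2p)d_J-d_J^2/q$.

For (7), note that the window sums of $d'$ in one stratum differ from each other by $O(1)$. The window-constant part of $\Pi_id'$ thus has squared norm $O(q/D^2)$. Denote the zero-sum parts in the windows, before permuting, by $z_W$. Since the affine group is 2-transitive, their second moment after permuting has blocks $\langle z_W,z_{W'}\rangle\Pi_{\mathbb F_D}/(D-1)$. Its norm is at most $\sum_W\|z_W\|^2/(D-1)=O(q/D)$. Over all strata, $\sum_i\Pi_id'$ therefore has second moment $O(gq/D)$. Since $d=\sum_i\Pi_i(d'+qy)$, the Cauchy–Schwarz inequality gives (7).

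**Step 2: The coarse part.** In each stratum, designate $K$ equally spaced columns as special. Freeze one of them uniformly at random, and give it a uniformly random subset of $k\bmod q$ points. Among the other columns, fill $\lfloor k/q\rfloor$ chosen uniformly and leave the rest empty. Do this independently in the strata. The result is flat, and we call it the **coarse part**.

Let $t_J=c_J/q$. The vector $\mathbb Et-p\mathbf 1$ has period $m/K$ and sum zero. It is $O(1/K)$ on the special columns and constant on the others. So its arc sums and its squared norm are $O(1/K)$.

Given the frozen column $f$, symmetry shows that the second moment of $t-p\mathbf 1$ in stratum $i$ is

$$\big(p(1-p)+O(1/q)\big)\Pi_i+O(1)\,(\Pi_ie_f)(\Pi_ie_f)^\top,$$

where $e_f$ is the unit vector at $f$ and both coefficients are scalars. Averaging over $f$ and including the terms between strata, we obtain

$$\mathbb E[dd^\top]=q^2\Big(\sum_ip_i(1-p_i)\Pi_i+O(g/K)\Big).$$

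Use the coarse part with probability $w=\omega/q$ and the main part otherwise. The mixture satisfies (5). By (6), its column energies are within $O(1/K)$ of the target $\kappa(N,k)(q-1)$. By (7),

$$\mathbb E[dd^\top]=q\sum_i\kappa(N,k_i)\Pi_i+O\big(q\sqrt{g/D}\big).\tag{8}$$

**Step 3: Exact means and energies.** Consider the event that the main part is in pencil mode, and that columns $J,J+1$ are the centers of planes $1,2$ with two specified levels. The two columns share a window with probability at least $1/2$, and each level has probability at least $1/g^2$. So the event has probability at least $c/(g^4Dq)$. Within a stratum, these events are disjoint for different $J$ or different level pairs.

On such an event, a **move** transfers $q/2$ from one of the two center counts to the other. The giving column changes by $q\to q/2$ or $q/2\to0$. The receiving column changes by $0\to q/2$ or $q/2\to q$. Record the amount transferred from $J$ to $J+1$, and the changes of $c_J(q-c_J)/q$ and $c_{J+1}(q-c_{J+1})/q$. The eight possible moves give all eight triples

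$$(\pm q/2,\ \pm q/4,\ \pm q/4).$$

Any expected triple of magnitude $O(1/K)$ can thus be obtained by making moves with total probability $O(1/(Kq))$. This probability is available by the choice of $K$.

For $0\le J<m$, choose the expected transfer to be $\sum_{J'\le J}\mathbb Ed_{J'}$. Choose the other two entries to correct the energy of $J$ and leave that of $J+1$ unchanged. All column means and energies are now exactly right.

Moves preserve the total count and alter only the center counts supplied to Lemma A.2, so the main part remains flat. Given the layouts and $H$, each stratum has at most three outcomes. By (F2), we may take $r\le3g$.

The change in $d$ has at most $2g$ nonzero entries, each of magnitude $q/2$. Each coordinate changes with probability $O(1/(Kq))$. The second moment of the change is therefore $O(gq/K)$, and (8) remains valid.

**Step 4: Exact second moments.** Let

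$$\Delta=\frac{1}{wq^2}\Big(q\sum_i\kappa(N,k_i)\Pi_i-\mathbb E[dd^\top]\Big).$$

Its diagonal is zero by Step 3. It annihilates the indicator of each stratum, because the stratum counts are fixed. By (8), $\|\Delta\|=O(\sqrt{g/D})\le1/(64g^2)$.

Apply Lemma A.1, with $\beta=1/(2g)$, to the vector $t$ of the coarse part, still filling the frozen columns uniformly and independently. By Lemma III.1, the mixture is now a weighted design.

**Step 5: Size.** Every set in the coarse part is a union of nonspecial columns and single points of special columns. There are at most $g(m+Kq)$ of these. By (F1), we can reduce the size of the coarse part to $\operatorname{poly}(g)q^2$ without changing $\mathbb E[BB^\top]$.

The designs $X$ needed in Step 1 have $O(g)$ strata of $q$ points, with counts $p_1q+O(1)$. They satisfy the induction hypothesis with parameter $C_1g$, for an absolute constant $C_1\ge1$. Hence there is an absolute constant $A_0$, independent of $A_1$ and $C_0$, such that the total size is at most

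$$g^{A_0}\Big(\frac1\eta+\eta\,C_0(C_1g)^{A_1}\Big)N\qquad\text{whenever }q\ge g^{A_0}/\eta^2 .$$

Take $A_1=6A_0+2$ and $C_0=2^{11}C_1^{4A_1}$. Let $1/\eta$ be the power of two in $[2C_1^{A_1}g^{A_0},\,4C_1^{A_1}g^{A_0})$. Each of the two terms is then at most $C_0g^{A_1}N/2$.

If instead $q<g^{A_0}/\eta^2$, then $N\le8q^2\le C_0g^{6A_0}$. In this case (F1) gives size at most $(gN)^2\le C_0g^{A_1}N$. ∎

## Appendix C. Proof of Theorem III.3

Put $p=k/v$, $g=\lceil v/k\rceil$ and $\kappa=\kappa(v,k)\ge1/(2g)$. It suffices to obtain size $\operatorname{poly}(g)v$.

Let $G\asymp g^2$ be a power of two, with a sufficiently large constant. Let $q$ be the least power of two with $q^3\ge Gv$. If $q$ is not large, then $v\le\operatorname{poly}(g)$ and (F1) suffices. We therefore assume that $q$ is large, and put $s=q/G$.

**Step 1: Cells.** Write

$$v=m_1sq+m_2q+m_3,\qquad q/2\le m_2<q/2+s,\qquad Gq\le m_3<(G+1)q .$$

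Then $q/9\le m_1\le q$. We use three classes of cells:

1. $m_1$ **groups**, each consisting of $s$ columns of $q$ points;
2. $m_2$ **single columns** of $q$ points;
3. $m_3$ single points.

Let $v_i$ be the number of points in class $i$.

**Step 2: Three modes.** For $r\in\{q,s\}$, put $a_r=\lfloor pr\rfloor-1$ and $\theta_r=(pr-a_r)/3\in[1/3,2/3)$. In each mode, some cells are **active** and the others are full or empty. An active cell $l$ receives a set $X_l\subset\mathbb F_r$. The cell is **low** if $|X_l|=a_r$ and **high** if $|X_l|=a_r+3$.

- *Mode 1* ($r=q$). Groups and single columns are active. A single column contains $X_l$. A group has its columns indexed by $s$ elements of $\mathbb F_q$, and contains $\{(J,y):y-z_lJ\in X_l\}$ for a slope $z_l$.
- *Mode 2* ($r=s$). Only groups are active. A group has its columns indexed by $\mathbb F_s$, and contains the columns in $X_l$.
- *Mode 3.* No cell is active.

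In each mode we first draw the totals $k_1,k_2,k_3$ of the classes, as described in Step 3. They determine the numbers of high cells and of full cells. Given the totals, the full cells of each inactive class are chosen uniformly and independently of everything else. The high cells and the slopes are chosen in Step 4.

To generate the $X_l$, we use the standard difference matrix of a finite field [17]. Split the active cells into at most $G$ batches of at most $r$ cells. Give the cells in each batch distinct multipliers $\lambda_l\in\mathbb F_r$. Proposition III.5, with parameter $2G$, gives a weighted design $X$ of size $\operatorname{poly}(g)r$ with a low and a high stratum for each batch. Draw $X$ and a uniform $h\in\mathbb F_r$, independently of each other and of all other choices. Let $X_l$ be the set in the appropriate stratum, translated by $\lambda_lh$.

Condition on which cells are high. Given $h$, each $X_l$ has constant mean and covariance $\kappa(r,|X_l|)\Pi_{\mathbb F_r}$. Cells using different strata are uncorrelated. For two cells using the same stratum, the covariance at $(y,y')$ is proportional to

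$$\Pr[y-\lambda_lh=y'-\lambda_{l'}h]-1/r=0.$$

Finally, put

$$\bar e_r=(1-\theta_r)\kappa(r,a_r)+\theta_r\kappa(r,a_r+3)=\frac r{r-1}\Big(p(1-p)-\frac{9\theta_r(1-\theta_r)}{r^2}\Big).$$

Give the modes probabilities $w_1=\kappa/\bar e_q$, $w_2=\kappa/(q\bar e_s)$ and $w_3=1-w_1-w_2$. Since $\kappa/\bar e_r=(1-1/r)(1+O(g/r^2))$, we have

$$w_2\asymp\frac1q,\qquad w_3=\frac{1+O(g/G+g/s)}{sq}\asymp\frac1{sq}.$$

**Step 3: Totals.** We require $k_1+k_2+k_3=k$, and describe the totals by

$$\zeta=k_3-pv_3,\qquad\xi=k_1-\frac{v_1}{v_1+v_2}(k-k_3).$$

Under uniform sampling, these variables are centered and uncorrelated, with

$$\mathbb E\zeta^2=\kappa v_3(1-v_3/v)\asymp\kappa Gq,\qquad\mathbb E\xi^2=\frac{\kappa v_1v_2}{v_1+v_2}\asymp\kappa q^2.\tag{9}$$

In each mode, the numbers of high and full cells are integers when $k_3$ and $k_1$ lie in two fixed arithmetic progressions. The spacings are $(3,3s)$ in mode 1, $(q,3q)$ in mode 2, and $(q,sq)$ in mode 3.

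A progression with spacing at most $\sigma$ supports a centered variable of size at most four, with variance $\sigma^2$ and magnitude at most $2\sigma$. To see this, mix two centered two-point distributions. One uses the nearest points on either side of zero and has variance at most $\sigma^2$. The other uses points in $[-2\sigma,-\sigma]$ and $[\sigma,2\sigma]$ and has variance at least $\sigma^2$.

Draw $\zeta$ in this way, and then draw $\xi$ conditionally on $\zeta$, with the following variances.

| | Mode 1 | Mode 2 | Mode 3 |
|---|---|---|---|
| $\zeta$ | $9$ | $\sigma_2^2$ | $q^2$ |
| $\xi$ | $9s^2$ | $9q^2$ | $\sigma_3^2$ |

Choose $\sigma_2,\sigma_3$ so that (9) holds for the mixture. This gives $\sigma_2^2\asymp\kappa Gq^2$ and $\sigma_3^2\asymp\kappa G(sq)^2$. Both exceed the squared spacings, because $\kappa G$ exceeds a sufficiently large constant. The totals now have the same first and second moments as under uniform sampling.

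These totals are feasible. The bounds on $\zeta$ and $\xi$ give $k_i/v_i=p+O(G^{-1/2})\in[1/(2g),1-1/(2g)]$. In each active class, the fraction of high cells is $\theta_r+O(1/G)\in[1/4,3/4]$. Its mean in that mode is exactly $\theta_r$, since $\mathbb Ek_i=pv_i$ in every mode.

**Step 4: High cells and slopes.** Let $e_-\le e_+$ be the two numbers $\kappa(q,a_q)$ and $\kappa(q,a_q+3)$. Put $q_0=\lfloor qe_-/e_+\rfloor-8=q-O(g)$. Given the mode and the totals, draw a uniform time in $[0,q_0+8)$. In each active class, choose the high cells by the step function of Lemma A.3.

Consider a group $l$ in mode 1. Let $e(\cdot)$ be $\kappa(q,|X_l|)$ as a function of time, and put $\mathcal E=\frac1q\int e$. Given the totals, $\mathcal E$ is the same for all groups, and $\mathcal E\le(q_0+8)e_+/q\le e_-$.

Number the slopes $0,\dots,q-1$. For $i<q_0$, the group uses slope $i$ during $[i,\,i+\mathcal E/e(i))$. Cut its remaining time, in chronological order, into $q-q_0$ parts on each of which $e$ integrates to $\mathcal E$. Assign the remaining slopes to these parts.

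The first rule creates at most two cut points per unit interval, shared by all groups. The second creates $O(g)$ cut points per group. So there are $O(gq)$ time intervals on which all high cells and all slopes are constant.

Every slope receives the same integral of $e$. By (4), mode 1 contributes $w_1\bar e_q\Pi_J=\kappa\Pi_J$ to $\mathbb E[B^\circ B^{\circ\top}]$ on every column $J$ of a group. It contributes the same on every single column. On a group, mode 2 contributes $w_2q\bar e_s=\kappa$ times the projection onto the zero-sum vectors that are constant on columns. Different cells are uncorrelated by Step 2. Hence

$$\mathbb E[B^\circ B^{\circ\top}]=\kappa\sum_{\text{cells }l}\Pi_l .$$

Moreover, $B^\circ$ has mean zero given everything except $X$. Thus $B$ is flat, and every cell has the same energy as under uniform sampling.

**Step 5: Cell densities.** Let $t$ be the vector of cell densities, so that $\mathbb Et=p\mathbf 1$. Let $\Delta$ be the covariance of $t$ under uniform sampling minus its present covariance. Since the means and energies are right, $\Delta$ has zero diagonal.

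Split $t$ into its class averages and a remainder. Under both distributions, the remainder has mean zero given the totals. The class averages have the right moments by Step 3. So $\Delta$ is the difference between the covariances of the two remainders.

Uniform sampling and the inactive classes contribute only multiples of $\Pi_1,\Pi_2,\Pi_3$, where $\Pi_i$ is now the zero-sum projection on the cells of class $i$. Thus

$$\Delta=\mu_1\Pi_1+\mu_2\Pi_2+\mu_3\Pi_3-\Gamma,$$

where $\Gamma$ is the contribution of the active cells. It is supported on classes 1 and 2, and it annihilates their indicators. By Lemma A.3,

$$\|\Gamma\|=O(w_1/q^2+w_2/s^2)=O(q^{-2}).$$

The zero diagonal forces $\mu_3=0$ and $|\mu_1|,|\mu_2|\le2\|\Gamma\|$. Therefore $\|\Delta\|/w_3=O(1/G)\le1/(64g^2)$.

For each value of the totals in mode 3, apply Lemma A.1 to classes 1 and 2, with no frozen coordinates, $\beta=1/(2g)$, and the matrix $\Delta/w_3$. Keep the single points conditionally independent of these classes. This adds $\Delta$ to the covariance of $t$. Flatness is preserved because $B^\circ=0$ in mode 3. By Lemma III.1, $B$ is a weighted $(v,k)$-design.

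**Step 6: Size.** Let $\Theta$ record the mode, the totals, the time interval and $h$. It has size $O(gq^2)$. Given $(\Theta,t)$, the set $B$ is a function of $X$, and

$$\mathbb E[BB^\top\mid\Theta,t]=\bar B\bar B^\top+\mathbb E[B^\circ B^{\circ\top}\mid\Theta].$$

There are $O(Gq)$ cells. By (F1), we can reduce $(\Theta,t)$ to size $\operatorname{poly}(g)q^2$ while preserving the law of $\Theta$ and the matrix $\mathbb E[tt^\top]$. This preserves $\mathbb E[BB^\top]$.

Each remaining value of $(\Theta,t)$ produces at most $\operatorname{poly}(g)q$ sets, all with exactly $k$ points. Since $q^3<8Gv$, the total size is at most $\operatorname{poly}(g)v$. Finally, $g\le(v/k)^2$ gives the bound $(v/k)^Av$. ∎
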